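\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\Hk}{\mathrm{H}_k}
\newcommand{\Ran}{\operatorname{Ran}}
\newcommand{\Rea}{\operatorname{Re}}
\newcommand{\Tsw}{T_{\mathrm{sw}}}
\numberwithin{equation}{section}

\title{Switching Controls with a Positive Minimal Time:\\ From Sparse Duality to a M\"untz Dichotomy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A switching control uses at most one of several actuators at each instant. Switching null controls are known to exist for broad classes of parabolic systems that can be steered to zero in arbitrarily short time. Systems with a positive minimal control time were left open. We settle this case by treating switching as a pointwise sparsity constraint, whose Lagrangian dual is concave and is given by hard thresholding. If an analytic semigroup is null controllable in some time by finitely many scalar actuators, then a sparse saddle point always exists. Every reachable state is therefore reached at the same time by a switching control of least energy. For infinite-dimensional actuators the answer is negative. The heat equation on a square admits two compact actuators that together control every initial state, although no switching control steers a nonzero state to zero in any time. For self-adjoint generators with compact resolvent and separated eigenvalues, such actuators exist exactly when the reciprocals of the distinct nonzero eigenvalues have a divergent sum. We also construct switching controls for degenerate parabolic equations with overlapping local actuators.
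\end{abstract}

\subparagraph{Key words.} Switching control, minimal time, sparse duality, hard thresholding, Remez inequality.

\section{Introduction}
A system may have several actuators but be able to operate only one at a time. Let $S(t)=e^{-tA}$ be an analytic semigroup on a Hilbert space $X$, and let $B=(B_1,\dots,B_m)$ be $m$ actuators with input spaces $U_1,\dots,U_m$. We index controls by the time $t$ that \emph{remains} before the horizon $T$. The final state is then
\[
S(T)y_0+L_Tu,\qquad L_Tu:=\int_0^T S(t)Bu(t)\,dt .
\]
Given $y\in X$ and $1\le k\le m$, consider the problem
\begin{equation}\label{primal}
\min\ P(u):=\frac12\int_0^T\|u(t)\|^2dt\quad\text{subject to}\quad L_Tu=y,\quad \|u(t)\|_0\le k\ \text{ a.e.}
\end{equation}
Here $\|u(t)\|_0$ counts the active actuators. A control with $\|u(t)\|_0\le k$ a.e.\ is called \emph{$k$-sparse}, and a $1$-sparse control is a \emph{switching control}. Null controls correspond to $y=-S(T)y_0$.

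Zuazua \cite{Z} studied when a null controllable system is also null controllable by switching. Chaves-Silva, Ervedoza and Souza \cite{CES} gave a positive answer for self-adjoint generators, and for others under spectral assumptions, provided that the system is null controllable in \emph{arbitrarily small} time. They left open the case of a positive minimal time. This case includes pointwise control of the heat equation \cite{Do}, coupled parabolic systems \cite{ABGT}, and Grushin-type equations \cite{BCG,BHT}.

We approach the question through the sparse duality of Liu, Yuan, Wang, Liu and Metaxas \cite{Liu}. They keep the sparsity constraint inside the Lagrangian, where a quadratic cost turns the inner minimization into hard thresholding. In finite dimension, they show that the resulting concave dual is exact if and only if a sparse saddle point exists. For \eqref{primal}, the dual has a maximizer as soon as $y$ is reachable without the sparsity constraint. The remaining difficulty is to break the ties in the thresholding without changing the final state. We show that this is possible for scalar actuators and can be impossible otherwise.

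\medskip\noindent\textbf{Overview of our contribution.} Let $T_{\min}$ be the infimum of the times at which every initial state has a null control. Define $\Tsw$ in the same way with switching controls, so that $\Tsw\ge T_{\min}$.
\begin{itemize}
\item \emph{Scalar actuators.} If $T_{\min}<\infty$, then \eqref{primal} has a solution and no duality gap for every horizon and every reachable $y$ (Theorem~\ref{thm:dual}). In particular $\Tsw=T_{\min}$. For $T>T_{\min}$, it suffices to use each actuator once (Theorem~\ref{thm:schedule}). Neither result assumes self-adjointness, a basis of eigenvectors, or a bound on the control cost.
\item \emph{General actuators.} One can have $\Tsw=\infty$ together with any prescribed $T_{\min}\in(0,\infty)$ (Theorem~\ref{thm:counter}). Among self-adjoint generators with compact resolvent and separated eigenvalues, we determine exactly which allow this (Corollary~\ref{cor}). For degenerate parabolic equations with local actuators, an arbitrarily small enlargement of the control regions rules it out (Theorem~\ref{thm:local}).
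\end{itemize}

\noindent\textbf{Notation.} Hilbert spaces are real and separable, and are complexified when necessary. Put $U=U_1\times\dots\times U_m$ and $\mathcal U=L^2(0,T;U)$. The semigroup extends to $X_{-1}=D(A^*)'$ and maps it into $X$ for $t>0$. We assume throughout that $B:U\to X_{-1}$ is bounded and admissible, meaning that $L_T:\mathcal U\to X$ is bounded; see \cite{TW}. This allows point and boundary actuators. The actuators are \emph{scalar} if every $U_i=\mathbb R$. For $v\in U$, a \emph{thresholding} $\Hk(v)$ keeps $k$ blocks of largest norm and sets the others to zero. Its norm does not depend on how ties are broken. A set of real numbers is \emph{separated} if the distances between its points have a positive lower bound.

\medskip\noindent\textbf{Organization.} Earlier work is discussed in \S\ref{sec:related}. The duality theory is in \S\ref{sec:dual}, and \S\ref{sec:sched} treats prescribed schedules and general actuators. We give examples in \S\ref{sec:ex} and conclude in \S\ref{sec:concl}. The appendix contains the proofs.

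\section{Related Work}\label{sec:related}
For $k=1$, our dual objective is, up to sign, the functional introduced by Zuazua \cite{Z}. Both \cite{Z} and \cite{CES} obtain switching controls by proving that ties occur on a null set, and \cite{CES} inserts time-dependent weights for this purpose. Their arguments need the output of the optimal adjoint state to be analytic, which they obtain from small-time controllability. Pouchol, Tr\'elat and Zhang \cite{PTZ} use Fenchel duality for general conic constraints, including sparsity, and give sufficient conditions for a relaxed control to satisfy the original constraint. In sparse learning, the convergence analysis of \cite{Liu} excludes ties through a margin assumption. Our saddle point theorem allows ties at every instant.

Our main estimate extends the Remez inequality of Borwein and Erd\'elyi \cite{BE} from real exponents to complex exponents in a sector, with multiplicities. Unlike theirs, our constant is allowed to depend on the observation set itself. Mizel and Seidman \cite{MS} applied the real-exponent inequality to control from measurable sets of times. Our proof uses a dyadic frequency decomposition in the spirit of Lebeau and Robbiano \cite{LR}. We break ties by the extreme point method used for Lyapunov's convexity theorem in \cite{Li,KR}. The counterexample uses the bounded moment theorem of Mikusi\'nski and Ryll-Nardzewski \cite{MR}.

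\section{A Sparse Duality Theory for Switching Controls}\label{sec:dual}
Fix $T>0$ and a reachable state $y=L_Tu^0$. Let $\mathcal O$ be the closure in $\mathcal U$ of the adjoint outputs $(L_T^*z)(t)=B^*S(t)^*z$, $z\in X$. The constraint $L_Tu=y$ says that $u-u^0\perp\mathcal O$. This leads to the Lagrangian
\[
\mathcal L(u,\varphi)=P(u)+\langle\varphi,u^0-u\rangle,\qquad u\in\mathcal U,\ \varphi\in\mathcal O,
\]
which does not depend on the choice of $u^0$. The next definition and lemma adapt the framework of \cite{Liu}.

\begin{definition}[Sparse Saddle Point]
A $k$-sparse control $\bar u$ and an output $\bar\varphi\in\mathcal O$ form a sparse saddle point if
$\mathcal L(\bar u,\varphi)\le\mathcal L(\bar u,\bar\varphi)\le\mathcal L(u,\bar\varphi)$
for every $\varphi\in\mathcal O$ and every $k$-sparse $u$.
\end{definition}

\begin{lemma}\label{lem:dual}
The minimum of $\mathcal L(\cdot,\varphi)$ over $k$-sparse controls equals
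\[
D(\varphi)=\langle\varphi,u^0\rangle-\frac12\int_0^T\|\Hk(\varphi(t))\|^2dt .
\]
The function $D$ is concave and attains its maximum on $\mathcal O$, and this maximum is at most $\frac mkP(u^0)$. A pair $(\bar u,\bar\varphi)\in\mathcal U\times\mathcal O$ is a sparse saddle point if and only if
\begin{itemize}
\item[(a)] $L_T\bar u=y$;
\item[(b)] $\bar u(t)$ is a thresholding of $\bar\varphi(t)$ for almost every $t$.
\end{itemize}
In that case $\bar u$ solves \eqref{primal} and $P(\bar u)=D(\bar\varphi)=\max D$.
\end{lemma}
\begin{proof} See Appendix~\ref{app:dual}. \end{proof}

To produce such a pair, we need nonzero inputs that are supported on a given set of times and have no effect on the final state. In finite dimension they come from the Cayley--Hamilton theorem. The following property is its substitute.

\begin{definition}[M\"untz Type]
The semigroup is of M\"untz type if there are $c\ge0$, $\beta\in(0,\pi/8)$ and a nonzero finite signed measure $\mu$ on $[0,\infty)$ with two properties. First, $S$ is holomorphic near $\{w\ne0:|\arg w|\le4\beta\}$ and satisfies $\|e^{-cw}S(w)\|\le Ce^{-|w|}$ there. Second, $\int e^{-ct}S(t)\,d\mu(t)=0$.
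\end{definition}

The first property holds for every analytic semigroup once $\beta$ is small and $c$ is large.

\begin{lemma}\label{lem:muntz}
The semigroup is of M\"untz type in each of the following cases.
\begin{itemize}
\item[(a)] It is null controllable in some time by finitely many scalar actuators.
\item[(b)] $A\ge0$ is self-adjoint with compact resolvent, and $\sum(1+\lambda)^{-1}<\infty$, where the sum runs over the distinct eigenvalues.
\end{itemize}
\end{lemma}
\begin{proof} See Appendix~\ref{app:muntz}. \end{proof}

Let $\mathcal F$ be the linear span of the functions $t\mapsto\langle S(t)b,z\rangle$ with $b\in X_{-1}$ and $z\in X$. Let $V$ be the closed sector $\{|\arg w|\le2\beta\}$, including its vertex.

\begin{lemma}[Remez Inequality]\label{lem:remez}
Suppose that $S$ is of M\"untz type. For every $\tau>0$ and every set $E\subset(0,\tau)$ of positive measure, there is a constant $C$ such that
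\[
\sup_{w\in\tau+V}|e^{-cw}F(w)|\le C\int_E|F(t)|\,dt\qquad\text{for all }F\in\mathcal F .
\]
\end{lemma}
\begin{proof} See Appendix~\ref{app:remez}. \end{proof}

The lemma bounds an output in terms of the same output. It does not recover the adjoint state, so it can hold on time intervals much shorter than $T_{\min}$. It gives our first main result.

\begin{theorem}[Sparse Strong Duality for Scalar Actuators]\label{thm:dual}
Suppose that the actuators are scalar and $T_{\min}<\infty$. Let $T>0$, $y\in\Ran L_T$ and $1\le k\le m$. Then every maximizer $\bar\varphi$ of $D$ extends analytically to $(0,\infty)$ and belongs to a sparse saddle point $(\bar u,\bar\varphi)$.

In particular, \eqref{primal} has a solution and its value is $\max D$. Every state that can be steered to zero at time $T$ can be steered to zero at time $T$ by a switching control.
\end{theorem}
\begin{proof} See Appendix~\ref{app:strong}. \end{proof}

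\begin{remark}
The horizon is arbitrary, so the theorem also covers $T=T_{\min}$ and $T<T_{\min}$. If the nonzero functions among $\bar\varphi_1^2,\dots,\bar\varphi_m^2$ are distinct, analyticity shows that $\bar u$ is unique and switches finitely often on each interval $[\delta,T]$ with $\delta>0$.
\end{remark}

\begin{remark}
Analyticity of the semigroup cannot be dropped. Take two independent copies of unit-speed rotation on a circle of length one, each with a point actuator. Then $T_{\min}=1$. To cancel a nowhere vanishing state, each actuator must be on for a total time of at least one, so $\Tsw=2$.
\end{remark}

\section{Switching Schedules and General Actuators}\label{sec:sched}
The input spaces $U_i$ may now have infinite dimension.

\subsection{Prescribed schedules}
Above the minimal time, a semigroup of M\"untz type allows the schedule to be fixed before the initial state is known.

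\begin{theorem}\label{thm:schedule}
Suppose that $S$ is of M\"untz type and the system is null controllable in time $T_1<T$. Let $E_1,\dots,E_m\subset(0,T-T_1)$ be disjoint sets of positive measure. Then every initial state has a null control at time $T$ in which each $u_i$ vanishes outside $E_i$. Hence $\Tsw=T_{\min}$.
\end{theorem}
\begin{proof} See Appendix~\ref{app:schedule}. \end{proof}

Taking consecutive intervals for the $E_i$ uses each actuator once, in any chosen order.

\subsection{An infinite duality gap}
Without the M\"untz property, null controllability does not imply null controllability by switching, even at a later time.

\begin{theorem}\label{thm:counter}
Let $A\ge0$ be self-adjoint with compact resolvent. Suppose that its spectrum contains a separated set $\Lambda\subset[1,\infty)$ with $\sum_{\lambda\in\Lambda}1/\lambda=\infty$. For every $m\ge2$ and $\tau>0$, there are compact operators $B_1,\dots,B_m:X\to X$ such that
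\begin{itemize}
\item[(a)] $T_{\min}=\tau$;
\item[(b)] for every $T>0$, no nonzero initial state has an $(m-1)$-sparse null control at time $T$.
\end{itemize}
\end{theorem}
\begin{proof} See Appendix~\ref{app:counter}. \end{proof}

For these actuators, let $T>\tau$, $k<m$ and $y=-S(T)y_0\neq0$. Then $D$ has a finite maximum while \eqref{primal} is infeasible. In the construction, unequal inputs disturb infinitely many modes. The disturbance can only be cancelled by inputs applied at least $\tau$ later. Sparse inputs that do so create a new disturbance, so the process cannot end.

Lemma~\ref{lem:muntz}(b) and Theorems~\ref{thm:schedule} and~\ref{thm:counter} together give the following dichotomy.

\begin{corollary}\label{cor}
Let $A\ge0$ be self-adjoint with compact resolvent, and suppose that its distinct eigenvalues $\lambda$ are separated. If $\sum(1+\lambda)^{-1}<\infty$, then $\Tsw=T_{\min}$ for all admissible actuators. Otherwise there are two compact actuators with $T_{\min}<\infty=\Tsw$.
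\end{corollary}

\subsection{Local actuators}
The actuators constructed for Theorem~\ref{thm:counter} are nonlocal. For local actuators, interior regularity can replace the M\"untz property. Let $\Omega\subset\mathbb R^d$ be bounded and open, and let $M(x)$ be a bounded Lipschitz field of symmetric positive semidefinite matrices. Let $A$ be the Friedrichs extension of $-\operatorname{div}(M\nabla)$ from $C_c^\infty(\Omega)$ in $L^2(\Omega)$.

\begin{theorem}\label{thm:local}
Suppose that this equation is null controllable in time $T_1$ from $\omega_1'\cup\dots\cup\omega_m'$. Let $B_i=\mathbf 1_{\omega_i}$, where $\omega_i$ contains the $\rho$-neighborhood of $\omega_i'$ in $\Omega$ for some $\rho>0$. Then, for every $T>T_1$, all initial states have switching null controls with a common measurable schedule.
\end{theorem}
\begin{proof} See Appendix~\ref{app:local}. \end{proof}

\section{Examples}\label{sec:ex}
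\subsection{Point and boundary actuators}
Consider the Dirichlet heat equation on $(0,\pi)$ with actuators $\delta_{x_1},\dots,\delta_{x_m}$. Already for one point, the minimal time depends on Diophantine properties of its position and can be positive \cite{Do}. Theorems~\ref{thm:dual} and~\ref{thm:schedule} apply whenever $T_{\min}$ is finite. They apply equally to coupled one-dimensional parabolic systems with finitely many boundary inputs, whose generators need not be self-adjoint.

Ties do occur here. Take $m=2$, $x_2=\pi-x_1$, and an initial state symmetric about $\pi/2$. Then $D$ is invariant under exchanging the two outputs. By concavity it has a maximizer with $\bar\varphi_1=\bar\varphi_2$ at all times. Theorem~\ref{thm:dual} still provides a switching control of least energy.

\subsection{The sphere and the square}
On the round sphere $\mathbb S^d$, the distinct Laplace eigenvalues are $l(l+d-1)$ for $l\ge0$. By Corollary~\ref{cor}, switching never increases the minimal time of the heat equation there, whatever the actuators.

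On the square $(0,\pi)^2$, the Dirichlet eigenvalues include all primes congruent to $1$ modulo $4$. Their reciprocals have a divergent sum, so Theorem~\ref{thm:counter} applies.

\subsection{The Grushin equation}
Let $A=-\partial_{x_1}^2-x_1^2\partial_{x_2}^2$ on $(-1,1)\times(0,\pi)$, with Dirichlet conditions, and let $0<a<b<1$. The minimal time for control from the strip $(a,b)\times(0,\pi)$ is $a^2/2$ \cite{BCG,DK}. Cover the strip by
\[
\omega_1=(a,b)\times(0,2),\qquad\omega_2=(a,b)\times(1,\pi).
\]
Each region misses a horizontal band, so neither gives null controllability on its own in any time \cite{Ko}. Apply Theorem~\ref{thm:local} to the two parts of $(a+\rho,b-\rho)\times(0,\pi)$ below and above $x_2=3/2$, and let $\rho\to0$. This gives $\Tsw=a^2/2$.

\section{Conclusion}\label{sec:concl}
For parabolic systems with a positive minimal time, null controllability does not in general imply null controllability by switching. The implication does hold for finitely many scalar actuators. In that case the hard-thresholding dual is exact, a control of least energy exists, and no time is lost. For self-adjoint generators with compact resolvent and separated eigenvalues, the M\"untz condition decides whether the implication holds for all actuators. We have not determined the corresponding condition for clustered spectra, or whether the enlargement in Theorem~\ref{thm:local} is necessary.

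\appendix
\section{Technical Proofs}

\subsection{Proof of Lemma~\ref{lem:dual}}\label{app:dual}
\begin{proof}
Completing the square gives
\[
\mathcal L(u,\varphi)=\tfrac12\|u-\varphi\|^2-\tfrac12\|\varphi\|^2+\langle\varphi,u^0\rangle .
\]
The $k$-sparse vectors nearest to $\varphi(t)$ are exactly its thresholdings. Breaking ties by index gives a measurable choice. This proves the formula for $D$. It also shows that (b) is equivalent to the right-hand saddle point inequality.

The function $\|\Hk(v)\|^2=\max_{|I|=k}\sum_{i\in I}\|v_i\|^2$ is convex and lies between $\frac km\|v\|^2$ and $\|v\|^2$. Hence $D$ is concave and continuous, and
\[
D(\varphi)\le\|\varphi\|\|u^0\|-\frac k{2m}\|\varphi\|^2\le\frac mkP(u^0).
\]
In particular $D$ tends to $-\infty$ at infinity, so it attains its maximum on the Hilbert space $\mathcal O$.

The left-hand saddle point inequality says that $\bar\varphi$ maximizes the linear function $\langle\cdot,u^0-\bar u\rangle$ on $\mathcal O$. This holds exactly when that function vanishes, which is (a). Finally, every feasible $u$ satisfies $P(u)=\mathcal L(u,\varphi)\ge D(\varphi)$ for all $\varphi\in\mathcal O$. Under (a) and (b), equality holds at $(\bar u,\bar\varphi)$.
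\end{proof}

\subsection{Proof of Lemma~\ref{lem:muntz}}\label{app:muntz}
\begin{proof}
\textbf{Part (a).} Write $B_iu_i=u_ib_i$, and suppose that the system is null controllable in time $T_1$. For a compactly supported measure $\sigma$ on $[0,\infty)$, put $S[\sigma]=\int S(t)\,d\sigma(t)$, acting on $X_{-1}$. Then $S[\sigma*\sigma']=S[\sigma]S[\sigma']$.

Let $(f_{i1},\dots,f_{im})$ be a null control for the state $S(1)b_i\in X$. Define
\[
\sigma_{ij}=\mathbf 1_{\{i=j\}}\,\delta_{T_1+1}+f_{ij}(t)\,dt .
\]
Then $\sum_jS[\sigma_{ij}]b_j=0$ for every $i$. Let $\sigma$ be the determinant of $(\sigma_{ij})$ in the commutative convolution algebra. Multiplying by the adjugate matrix gives $S[\sigma]b_j=0$ for every $j$. Hence $S[\sigma]L_{T_1}=0$. Since $S(T_1)X\subset\Ran L_{T_1}$, it follows that $S[\sigma*\delta_{T_1}]=0$ on $X$.

The measure $\sigma$ is the sum of $\delta_{m(T_1+1)}$ and an absolutely continuous measure, so it is nonzero. Choose $\beta$ and $c$ as in the first property of the definition, and take $\mu=e^{ct}(\sigma*\delta_{T_1})$.

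\textbf{Part (b).} Take $c=2$ and $\beta=\pi/12$. By the M\"untz--Sz\'asz theorem, there is a nonzero $g\in L^2(0,\infty)$ orthogonal to $e^{-(3+\lambda)t}$ for every eigenvalue $\lambda$. The finite measure $d\mu=e^{-t}g(t)\,dt$ has the required property.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:remez}}\label{app:remez}
We use two classical facts. The first follows from the Ahlfors--Heins theorem \cite{AH}. If $\theta\not\equiv0$ is bounded and holomorphic on $\Rea\lambda>0$ and $\alpha<\pi/2$, then there are a constant $C$ and arbitrarily large $r$ with
\begin{equation}\label{AH}
|\theta(\lambda)|\ge e^{-Cr}\qquad(|\lambda|=r,\ |\arg\lambda|\le\alpha).
\end{equation}
The second is a polynomial Remez inequality. If $R$ is a complex polynomial of degree less than $q$ and $E'\subset[-1,1]$ has measure at least $1/2$, then
\begin{equation}\label{poly}
\max_{|w|\le1}|R(w)|\le(16e)^q\sup_{E'}|R| .
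\end{equation}
This follows by Lagrange interpolation at $q$ points of $E'$ whose consecutive gaps are at least $1/(4q)$.

\begin{proof}
Replacing $S(t)$ by $e^{-ct}S(t)$, we may assume that $c=0$. Choose $\varepsilon>0$ with $|E\cap(\varepsilon,\tau)|>0$. Replacing $F$ by $F(\varepsilon+\cdot)$, and shifting $E\cap(\varepsilon,\tau)$ and $\tau$ accordingly, we may also assume that the vectors $b$ defining $F$ lie in $X$. Thus $F(w)=\Phi(S(w))$, where $\Phi$ is a bounded linear functional on the operators on $X$. For $t>0$ put
\[
N(t)=\sup_{w\in V}|F(t+w)|,\qquad G_t(\lambda)=\Phi\big((A-\lambda)^{-1}S(t)\big).
\]
The function $N$ is bounded and nonincreasing. Constants denoted by $C$ below depend only on $S$, $\beta$ and $\mu$.

\medskip\noindent\textbf{Step 1: the poles of $G_t$.}
We have $(A-\lambda)^{-1}=\int e^{\lambda w}S(w)\,dw$ along the ray $\arg w=\phi$, whenever $|\phi|\le4\beta$ and $\Rea(\lambda e^{i\phi})<1$. The spectrum of $A$ therefore lies in
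\[
Z=\{|\lambda|\ge1,\ |\arg\lambda|\le\pi/2-4\beta\}.
\]
Taking $\phi=\pm2\beta$ gives
\begin{equation}\label{edge}
|\lambda G_t(\lambda)|\le N(t)/\sin\beta\qquad(|\arg\lambda|=\pi/2-\beta).
\end{equation}
Taking $\phi=0$ gives $e^{t\lambda}G_t(\lambda)=\int_t^\infty e^{s\lambda}F(s)\,ds$ for $\Rea\lambda<1$.

For $\Rea\lambda>0$, define
\[
\theta(\lambda)=\int e^{-t\lambda}d\mu(t),\qquad Q(\lambda)=\int\!\!\int_0^te^{-(t-s)\lambda}S(s)\,ds\,d\mu(t).
\]
Both functions are bounded and holomorphic, and $\theta\not\equiv0$. Applying $A-\lambda$ to the inner integral gives $e^{-t\lambda}I-S(t)$. Since $\int S\,d\mu=0$, we obtain $(A-\lambda)^{-1}=Q(\lambda)/\theta(\lambda)$ wherever $\theta(\lambda)\ne0$.

Let $(\lambda_n)$ be the zeros of $\theta$ in $Z$, repeated by multiplicity. The Blaschke condition gives $\sum1/|\lambda_n|<\infty$. The function $G_t$ is meromorphic on $\mathbb C$, and its poles, with multiplicity, are among the $\lambda_n$. Moreover, changing $t$ changes $e^{t\lambda}G_t(\lambda)$ by an entire function.

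\medskip\noindent\textbf{Step 2: bounds on dyadic contours.}
Let $p=\pi/(\pi-2\beta)\in(1,2)$. Let $W$ be the Blaschke product of the sector $|\arg\lambda|<\pi/2-\beta$ with zeros $\lambda_n$, so that
\[
|W(\lambda)|=\prod_n\frac{|\lambda^p-\lambda_n^p|}{|\lambda^p+\overline{\lambda_n^p}|}\le1 .
\]
The function $\lambda G_tW$ is holomorphic in this sector and tends to zero at its vertex. It obeys the bound \eqref{edge} on the sides. By \eqref{AH}, it is at most $e^{O(r)}$ on arcs of arbitrarily large radius $r$. Since $p>1$, the Phragm\'en--Lindel\"of principle gives
\begin{equation}\label{PL}
|\lambda G_t(\lambda)W(\lambda)|\le N(t)/\sin\beta
\end{equation}
throughout the sector.

For $r\ge1$ and integers $j\ge0$, set
\[
\nu(r)=\sqrt r+\sum_n\log\big(1+(r/|\lambda_n|)^p\big),\qquad\nu_j=\nu(2^j),\qquad\ell_j=2^{-j}\nu_j .
\]
Since $p>1$, we have $\sum_j2^{-j}\log(1+(2^j/a)^p)\le C/a$ for all $a\ge1$. Consequently
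\begin{equation}\label{weights}
\nu_j\ge2^{j/2},\quad\nu_{j+1}\le4\nu_j,\quad\sum_j\ell_j<\infty,\quad\#\{n:|\lambda_n|\le2^{j+1}\}\le6\nu_j .
\end{equation}

Let $\Sigma=\{|\arg\lambda|\le\pi/2-3\beta\}$. On $\Sigma$, the $n$th factor contributes at most $h(|\lambda|/|\lambda_n|)$ to $-\log|W|$, where
\[
h(x)=\log\frac{1+x^p}{|1-x^p|}.
\]
On $\partial\Sigma$ it also contributes at most $C$, because the arguments of $\lambda$ and $\lambda_n$ differ by at least $\beta$. As $h(x)\le3x^p$ for $x^p\le1/2$, we get $-\log|W(\lambda)|\le C\nu(|\lambda|)$ for $\lambda\in\partial\Sigma$ with $|\lambda|\ge1$.

The average of $h$ over $[x,2x]$ is $O(x^p)$ for $x\le1/4$ and bounded for $x\ge1/4$. It is therefore at most $C\log(1+x^p)$ for every $x>0$. Averaging over radii yields $r_j\in[2^j,2^{j+1})$ such that $-\log|W|\le C\nu_j$ on $\Sigma\cap\{|\lambda|=r_j\}$. Let $\gamma_j$ be the boundary of $\Sigma\cap\{r_j\le|\lambda|\le r_{j+1}\}$. By \eqref{PL},
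\begin{equation}\label{contour}
\int_{\gamma_j}|G_t(\lambda)|\,|d\lambda|\le e^{C\nu_j}N(t).
\end{equation}

\medskip\noindent\textbf{Step 3: observation times.}
By the Lebesgue density theorem and Egorov's theorem, there are a compact set $E_0\subset E$ of positive measure and $\ell_*>0$ such that
\[
|E\cap(t-\ell,t+\ell)|\ge\ell\qquad(t\in E_0,\ 0<\ell\le\ell_*).
\]
Let $K\ge2/\sin2\beta$ be a constant to be fixed in Step 6. Choose $J$ with $K\sum_{j\ge J}\ell_j<\min\{|E_0|,\ell_*\}$, and define
\[
t_J=\max E_0,\qquad t_{j+1}=\max\big(E_0\cap(0,t_j-K\ell_j]\big).
\]
The last set is never empty. Indeed, the discarded part of $E_0$ is covered by the intervals $(t_i-K\ell_i,t_i]$ with $J\le i\le j$, whose total length is less than $|E_0|$.

\medskip\noindent\textbf{Step 4: removing the low frequencies.}
Fix $j\ge J$ and $w\in V$. Let $\Pi(\lambda)=\prod_{|\lambda_n|<r_j}(1-\lambda/\lambda_n)$. Let $R$ be the polynomial of degree less than $\deg\Pi\le6\nu_j$ that interpolates $e^{-w\lambda}$ at the zeros of $\Pi$, with multiplicity. If there are no zeros, take $R=0$. Hermite's formula reads
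\[
R(\lambda)=\frac1{2\pi\mathrm i}\oint e^{-w\xi}\Big(1-\frac{\Pi(\lambda)}{\Pi(\xi)}\Big)\frac{d\xi}{\xi-\lambda},
\]
where the contour is the boundary of $\Sigma\cap\{|\xi|\le2r_j\}$. On this contour $|e^{-w\xi}|\le1$, and each factor of $\Pi(\xi)$ has modulus at least $\sin\beta$. For $|\lambda|\ge4r_j$ we have $|\xi-\lambda|\ge2r_j$ and $|\Pi(\lambda)|\le e^{\nu(|\lambda|)}$. The maximum principle now gives
\begin{equation}\label{interp}
|R(\lambda)|\le e^{C\nu_i}\qquad(|\lambda|\le2^{i+3},\ i\ge j).
\end{equation}

For any $t'\in(0,t_j)$, the contour formula for an analytic semigroup gives
\[
F(t_j+w)-R(-\partial_t)F(t_j)=-\frac1{2\pi\mathrm i}\int_{\partial\Sigma}\big(e^{-w\lambda}-R(\lambda)\big)e^{-(t_j-t')\lambda}G_{t'}(\lambda)\,d\lambda .
\]
By the choice of $R$, the integrand has no poles in $|\lambda|\le r_j$. Its integral over the arc $\Sigma\cap\{|\lambda|=r_i\}$ tends to zero as $i\to\infty$. This follows from \eqref{contour} and \eqref{interp}, since $\nu_i=o(2^i)$ and $\Rea\lambda\ge|\lambda|\sin3\beta$ on $\Sigma$. The integral over $\partial\Sigma$ is therefore the sum of the integrals over $\gamma_i$ for $i\ge j$.

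Each of these closed contour integrals is independent of $t'$, by the last sentence of Step~1. On $\gamma_i$ we take $t'=t_{i+1}$, so that $t_j-t'\ge K\ell_i$. We obtain
\begin{equation}\label{high}
|F(t_j+w)|\le|R(-\partial_t)F(t_j)|+\sum_{i\ge j}e^{(C-K\sin3\beta)\nu_i}N(t_{i+1}).
\end{equation}

\medskip\noindent\textbf{Step 5: estimating the derivatives from $E$.}
Let $\mathbb D_j$ be the closed disc with center $t_j$ and radius $\ell_j$. Apply Cauchy's inequalities to $F$ on $\mathbb D_j$, and to $R$ using \eqref{interp} with $i=j$. Since $2^{j+3}\ell_j=8\nu_j$, this gives
\begin{equation}\label{low}
|R(-\partial_t)F(t_j)|\le e^{C\nu_j}\sum_{0\le l\le6\nu_j}\frac{l!}{(8\nu_j)^l}\,\max_{\mathbb D_j}|F|\le4e^{C\nu_j}\max_{\mathbb D_j}|F| .
\end{equation}
Put $\kappa=K\sin2\beta\ge2$ and $q=\lceil\nu_j\rceil$. The disc with center $t_j$ and radius $\kappa\ell_j$ lies in $t_{j+1}+V$. Hence, on $\mathbb D_j$, the function $F$ differs from its Taylor polynomial of degree $q-1$ by at most $2\kappa^{-q}N(t_{j+1})$.

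By Markov's inequality, $|F|\le2\ell_j^{-1}\int_E|F|$ on a subset of $E\cap\mathbb D_j$ of measure at least $\ell_j/2$. Rescale and apply \eqref{poly} to the Taylor polynomial on this subset. Since $\ell_j^{-1}\le\nu_j$, we get
\begin{equation}\label{disc}
\max_{\mathbb D_j}|F|\le e^{C\nu_j}\Big(\int_E|F|+\kappa^{-\nu_j}N(t_{j+1})\Big).
\end{equation}

\medskip\noindent\textbf{Step 6: absorption.}
Combine \eqref{high}, \eqref{low} and \eqref{disc}, use $e^{-x}\le1/x$, and take the supremum over $w\in V$. There is a constant $C_1$, independent of $F$, $K$, $J$ and $j$, such that
\[
N(t_j)\le e^{C_1\nu_j}\int_E|F|+\sum_{i\ge j}(C_1/K)^{\nu_i}N(t_{i+1})\qquad(j\ge J).
\]
The number $Y=\sup_{j\ge J}e^{-C_1\nu_j}N(t_j)$ is finite because $N$ is bounded. Using $\nu_{i+1}\le4\nu_i$, we find
\[
Y\le\int_E|F|+Y\sum_{i\ge0}\big(C_1e^{4C_1}/K\big)^{\nu_i}.
\]
Since $\nu_i\ge2^{i/2}$, we can fix $K$ so that the sum is at most $1/2$. This choice, and hence $J$, does not depend on $F$. Therefore
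\[
N(\tau)\le N(t_J)\le2e^{C_1\nu_J}\int_E|F| . \qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:dual}}\label{app:strong}
We first construct inputs that have no effect on the final state.

\begin{lemma}\label{lem:silent}
Suppose that $S$ is of M\"untz type and $E\subset(0,T)$ has positive measure. Then there is a nonzero real $h\in L^\infty(E)$ with $\int_EhF=0$ for all $F\in\mathcal F$.
\end{lemma}
\begin{proof}
Choose $\tau$ so that $E'=E\cap(0,\tau)$ and $E''=E\cap(\tau,T)$ both have positive measure. By Lemma~\ref{lem:remez}, $|\int_{E''}F|\le C\int_{E'}|F|$ on $\mathcal F$. The Hahn--Banach theorem gives a real $v\in L^\infty(E')$ with $\int_{E''}F=\int_{E'}vF$ on $\mathcal F$. Take $h=1$ on $E''$ and $h=-v$ on $E'$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dual}]
By Lemma~\ref{lem:muntz}(a), $S$ is of M\"untz type. Each component of $\bar\varphi$ is a limit in $L^2(0,T)$ of functions in $\mathcal F$. By Lemma~\ref{lem:remez}, these converge locally uniformly on $\tau+V$ for every $\tau\in(0,T)$. Thus $\bar\varphi$ extends analytically to $(0,\infty)$.

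Let $g(v)=\frac12\|\Hk(v)\|^2$ on $\mathbb R^m$. This is a finite maximum of smooth convex functions, so $\partial g(v)$ is the convex hull of the thresholdings of $v$. Explicitly, let $s$ be the $k$th largest of the numbers $|v_i|$. If $s=0$, then $\partial g(v)=\{v\}$. If $s>0$, then $\partial g(v)$ consists of the vectors $(a_iv_i)_i$ with
\begin{equation}\label{subdiff}
0\le a_i\le1,\qquad\sum_ia_i=k,\qquad a_i=1\text{ if }|v_i|>s,\qquad a_i=0\text{ if }|v_i|<s .
\end{equation}

Consider the set
\[
\mathcal K=\{u\in\mathcal U:\ L_Tu=y,\ \ u(t)\in\partial g(\bar\varphi(t))\text{ a.e.}\}.
\]
The output $\bar\varphi$ minimizes the continuous convex functional $\int g(\varphi)-\langle\varphi,u^0\rangle$ on the closed subspace $\mathcal O$. Hence $\int g$ has a subgradient $u$ at $\bar\varphi$ with $u-u^0\perp\mathcal O$. Subgradients of this integral functional are pointwise subgradients, so $\mathcal K$ is nonempty. It is also convex, closed and bounded, since $\|u(t)\|\le\|\bar\varphi(t)\|$ on $\mathcal K$. By the Krein--Milman theorem it has an extreme point $\bar u$.

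Suppose that $\bar u(t)$ fails to be a thresholding of $\bar\varphi(t)$ on a set of positive measure. At such a time $s(t)>0$ and some coefficient in \eqref{subdiff} is fractional. Their sum is an integer, so at least two are fractional. On tied indices the coefficients equal $\bar u_i/\bar\varphi_i$ and are measurable. We can therefore find $i\ne j$, signs $\epsilon_i,\epsilon_j$, a number $\eta>0$ and a set $E$ of positive measure on which
\[
\epsilon_i\bar\varphi_i=\epsilon_j\bar\varphi_j=s\ge\eta,\qquad a_i,a_j\in[\eta,1-\eta].
\]

Take $h$ from Lemma~\ref{lem:silent}, scaled so that $|h|\le\eta^2$ and extended by zero. Let $d$ have components $d_i=\epsilon_ih$ and $d_j=-\epsilon_jh$, and zero elsewhere. Every component of $L_T^*z$ lies in $\mathcal F$, so $L_Td=0$. Passing from $\bar u$ to $\bar u\pm d$ changes $(a_i,a_j)$ into $(a_i\pm h/s,\,a_j\mp h/s)$, which preserves \eqref{subdiff}. Thus $\bar u\pm d\in\mathcal K$, contradicting extremality.

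The pair $(\bar u,\bar\varphi)$ therefore satisfies (a) and (b) of Lemma~\ref{lem:dual}, and the remaining assertions follow from that lemma.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:schedule}}\label{app:schedule}
We use the standard duality between null controllability and observability \cite{TW}. Every initial state has a null control at time $T$ with $u_i$ vanishing outside $E_i$ if and only if
\begin{equation}\label{obs}
\|S(T)^*z\|^2\le C\sum_i\int_{E_i}\|B_i^*S(t)^*z\|^2dt\qquad(z\in X).
\end{equation}

\begin{proof}
Put $\delta=T-T_1$ and $\varphi_i(t)=B_i^*S(t)^*z$. Observability in time $T_1$, applied to $S(\delta)^*z$, gives
\[
\|S(T)^*z\|^2\le C\sum_i\int_\delta^T\|\varphi_i\|^2 .
\]
For each unit vector $e\in U_i$, the function $\langle\varphi_i(t),e\rangle=\langle S(t)B_ie,z\rangle$ belongs to $\mathcal F$. Apply Lemma~\ref{lem:remez} to it with $E=E_i$ and $\tau=\delta$, and take the supremum over $e$. This gives
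\[
\sup_{[\delta,T]}\|\varphi_i\|\le C\int_{E_i}\|\varphi_i\| .
\]
The two estimates and the Cauchy--Schwarz inequality prove \eqref{obs}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:counter}}\label{app:counter}
After the substitution $x=e^{s-t}$, the bounded moment theorem \cite{MR} reads as follows. Let $\Lambda'$ be a separated set of positive numbers with $\sum_{\lambda\in\Lambda'}1/\lambda=\infty$, and let $f\in L^1(0,s)$. If $\int_0^se^{(s-t)\lambda}f(t)\,dt$ is bounded for $\lambda\in\Lambda'$, then $f=0$ almost everywhere.

We need the following consequence, for $f\in L^1(0,T)$ and $0<\sigma'\le T$:
\begin{equation}\label{moment}
\Big|\int_0^Te^{-t\lambda}f(t)\,dt\Big|\le C\lambda e^{-\sigma'\lambda}\ \text{ on }\Lambda'\quad\Longrightarrow\quad f=0\ \text{ a.e. on }(0,\sigma').
\end{equation}
To see this, fix $s<\sigma'$ and multiply by $e^{s\lambda}$. The right-hand side becomes bounded, and the integral over $(s,T)$ contributes at most $\|f\|_{L^1}$. Hence $f=0$ on $(0,s)$.

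\begin{proof}
\textbf{Construction.} Let $(e_n)_{n\ge1}$ be an orthonormal eigenbasis of $A$. For each $\lambda\in\Lambda$, fix a unit eigenvector $\psi_\lambda$ with eigenvalue $\lambda$. Partition $\Lambda$ into sets $\Lambda_{i,n}$, for $1\le i<m$ and $n\ge1$, each with a divergent sum of reciprocals. To do so, cut $\Lambda$ into consecutive finite blocks with reciprocal sum at least one, and give infinitely many blocks to each pair $(i,n)$. Define
\[
C_iv=\sum_{n\ge1}\langle v,e_n\rangle\sum_{\lambda\in\Lambda_{i,n}}\lambda^{-1}\psi_\lambda\qquad(1\le i<m).
\]
These operators are Hilbert--Schmidt, because separation implies $\sum_{\lambda\in\Lambda}\lambda^{-2}<\infty$. Put $B_i=C_i$ for $i<m$, and $B_m=S(\tau)-\sum_{i<m}C_i$. All $B_i$ are compact, and
\begin{equation}\label{B}
Bu=S(\tau)u_m+\sum_{i<m}C_i(u_i-u_m).
\end{equation}

\textbf{A property of all null controls.} Let $u$ steer $y_0$ to zero at time $T$. Let $\sigma\in[0,T]$ be the largest number such that $u=0$ a.e.\ on $(0,\sigma)$, and put $\sigma'=\min\{T,\sigma+\tau\}$. For $\lambda\in\Lambda_{i,n}$, the $\psi_\lambda$-component of the equation $S(T)y_0+L_Tu=0$ is
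\[
\frac1\lambda\int_0^Te^{-t\lambda}\langle u_i-u_m,e_n\rangle\,dt=-e^{-T\lambda}\langle y_0,\psi_\lambda\rangle-e^{-\tau\lambda}\int_\sigma^Te^{-t\lambda}\langle u_m,\psi_\lambda\rangle\,dt .
\]
The right-hand side has modulus at most $(\|y_0\|+\|u_m\|_{L^1})e^{-\sigma'\lambda}$. Applying \eqref{moment} for every pair $(i,n)$ gives
\begin{equation}\label{equal}
u_1=\dots=u_m\qquad\text{a.e. on }(0,\sigma').
\end{equation}

\textbf{Part (a).} Let $T>\tau$. For every $i$, take
\[
u_i(t)=-\frac1{T-\tau}S(T-\tau-t)y_0\quad\text{on }(0,T-\tau),
\]
and $u_i=0$ elsewhere. By \eqref{B}, $L_Tu=-S(T)y_0$, so $T_{\min}\le\tau$.

If $T<\tau$, then $\sigma'=T$ for every null control. By \eqref{equal} and \eqref{B}, every state $y_0$ that has a null control satisfies $S(T)y_0\in\Ran S(\tau)$. Since $S(T)$ is injective, $y_0\in\Ran S(\tau-T)$. This range is a proper subspace of $X$, so $T_{\min}=\tau$.

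\textbf{Part (b).} If $u$ is $(m-1)$-sparse, then at almost every time at least one $u_i$ vanishes. By \eqref{equal}, $u=0$ on $(0,\sigma')$. The maximality of $\sigma$ gives $\min\{T,\sigma+\tau\}\le\sigma$, so $\sigma=T$. Hence $u=0$ and $S(T)y_0=0$, which forces $y_0=0$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:local}}\label{app:local}
\begin{proof}
\textbf{The schedule.} Cut the binary digits of $t/T$ into consecutive blocks of lengths $1,2,3,\dots$. For almost every $t$, only finitely many blocks consist entirely of zeros. Let $E_i$ be the set of $t\in(0,T)$ for which their number is congruent to $i$ modulo $m$. We claim that, for some $c_0>0$,
\begin{equation}\label{thick}
|E_i\cap I|\ge c_0|I|^2\qquad\text{for every interval }I\subset(0,T).
\end{equation}
It suffices to treat dyadic intervals. Such an interval fixes the first $q$ digits, and these meet only the first $n\le\sqrt{2q}+1$ blocks. Given those $n$ blocks, we can obtain any residue by prescribing which of the next $m$ blocks vanish and requiring that no later block vanishes. This event has conditional probability at least
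\[
2^{-m(n+m)}\prod_{l\ge1}(1-2^{-l}),
\]
which is at least a constant multiple of $2^{-q}$. This proves \eqref{thick}.

Let $f$ be a Hilbert-valued $H^1$ function on an interval $I\subset(0,T)$ of length $h$. Then $\|f(t)\|^2\le2\|f(s)\|^2+2h\int_I\|f'\|^2$ for $s,t\in I$. Average over $s\in E_i\cap I$ and integrate over $t\in I$. By \eqref{thick},
\begin{equation}\label{poinc}
\int_I\|f\|^2\le\frac Ch\int_{E_i\cap I}\|f\|^2+2h^2\int_I\|f'\|^2 .
\end{equation}

\textbf{An interior estimate.} Decrease $\rho$ so that $T-2\rho\ge T_1$. Fix $i$, and let $z(t)=S(t)z_0$. For $j\ge1$, let $I_j$ be the $(1-2^{-j})\rho$-neighborhood of $(\rho,T-\rho)$, and let $O_j$ be the $(1-2^{-j})\rho$-neighborhood of $\omega_i'$ in $\Omega$. Put
\[
J_j=\int_{I_j}\!\int_{O_j}z^2,\qquad J_*=\int_{E_i}\!\int_{\omega_i}z^2 .
\]
Let $\chi(t,x)\in[0,1]$ be a Lipschitz cutoff that vanishes near $t=0$ and $t=T$. Multiplication by $\chi$ preserves the form domain of $A$. Test $z_t+Az=0$ with $\chi^2z$ and with $\chi^2z_t$, integrate by parts in time, and use Young's inequality. This gives
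\begin{align*}
\iint\chi^2|M^{1/2}\nabla z|^2&\le C\iint\big(|\nabla\chi|^2+|\chi_t|\big)z^2,\\
\iint\chi^2z_t^2&\le C\iint\big(|\nabla\chi|^2+|\chi_t|\big)|M^{1/2}\nabla z|^2 .
\end{align*}
Use these inequalities with two nested cutoffs between $I_j\times O_j$ and $I_{j+1}\times O_{j+1}$, whose derivatives are $O(2^j)$. We obtain
\[
\int_{I_j}\!\int_{O_j}z_t^2\le C16^jJ_{j+1}.
\]

For small $\eta>0$, cut $I_j$ into intervals with lengths between $\eta4^{-j}/2$ and $\eta4^{-j}$. Apply \eqref{poinc} on each of them to $f=z|_{O_j}$ and sum. This gives
\[
J_j\le C\eta^{-1}4^jJ_*+C\eta^2J_{j+1}.
\]
Fix $\eta$ with $C\eta^2\le1/8$. The sequence $J_j$ is bounded, so iteration gives $J_1\le CJ_*$, with $C$ independent of $z_0$.

\textbf{Conclusion.} Observability from $\bigcup_i\omega_i'$ in time $T-2\rho$, applied to $z(\rho)$, now yields
\[
\|z(T)\|^2\le\|z(T-\rho)\|^2\le C\sum_i\int_\rho^{T-\rho}\!\!\int_{\omega_i'}z^2\le C\sum_i\int_{E_i}\!\int_{\omega_i}z^2 .
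\]
Since $S$ is self-adjoint, this is \eqref{obs} for the disjoint sets $E_1,\dots,E_m$.
\end{proof}

\end{document}
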